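# Estimating the innovation variance without ergodicity: a sharp threshold

Claude

*Autonomous unpublished manuscript*

Schick (2001) used sample splitting to estimate the innovation variance of a geometrically ergodic Lipschitz autoregression as well as if the innovations were observed. This paper determines, on a power scale, how much instability that conclusion tolerates. Suppose the autoregression function is Hölder with exponent $\beta\le1$ and the first $n$ observations meet $O_p(n^\gamma)$ unit intervals. If $\gamma<1-1/(4\beta)$, a single estimate is asymptotically equivalent to the average of the squared innovations, provided the innovation density has a finite fourth moment and satisfies a local ratio condition. The chain may be transient. If $\gamma>0$ and $\gamma\ge 1-1/(4\beta)$, no estimate has this property for all such chains, even with standard normal innovations. For Lipschitz functions the threshold is thus $n^{3/4}$. We also give minimax lower bounds beyond the threshold.

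*Keywords:* efficient estimation; minimax lower bound; nonparametric autoregression; sample splitting; Tanaka's formula; transient Markov chains.

## 1. Introduction

Let $X_0,X_1,\dots$ be real random variables satisfying
$$X_j=r(X_{j-1})+\varepsilon_j,\qquad j=1,2,\dots,$$
where the innovations $\varepsilon_j$ are independent of each other and of $X_0$, and have a common density $g$ with mean zero, variance $\sigma^2$ and finite fourth moment. Both $r$ and $g$ are unknown. We ask when there are estimates $Z_n=z_n(X_0,\dots,X_n)$ such that
$$n^{1/2}\Big(Z_n-\frac1n\sum_{j=1}^n\varepsilon_j^2\Big)\xrightarrow{P}0.\tag{1.1}$$
For normal innovations, the convolution theorem shows that (1.1) characterizes the regular estimates attaining the information bound for known $r$.

Schick (2001, Section 4) obtained (1.1) for Lipschitz functions $r$ whose behaviour at infinity makes the chain geometrically ergodic. He fits $r$ on one half of the sample and computes residuals on the other. Ergodicity makes the two halves nearly independent, and it ensures that they visit the same places. Both properties can fail for an unstable chain. Yet each step of such a chain still carries an innovation, so it is not clear that the conclusion should fail with them.

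We show that the relevant quantity is the range
$$N_n=\operatorname{card}\{\lfloor X_0\rfloor,\dots,\lfloor X_n\rfloor\}.$$
For $0<\beta\le1$, let $\mathcal H(\beta,L)$ be the class of functions with $|r(x)-r(y)|\le L|x-y|^\beta$ whenever $|x-y|\le1$. Theorem 4.1 gives an estimate, requiring no knowledge of $\beta$, $L$, $\gamma$ or $g$, which satisfies (1.1) whenever $r\in\mathcal H(\beta,L)$, $N_n=O_p(n^\gamma)$ and
$$\gamma<1-\frac1{4\beta}.\tag{1.2}$$
Nothing else is assumed about the dynamics. We do add a condition on $g$, stated as (G) in Section 2, which Schick does not need. Theorem 6.2 shows that (1.2) cannot be relaxed for any $\gamma>0$, not even to equality: each sequence of estimates then violates (1.1) at some fixed $r$ with the required smoothness and range.

As an illustration, take Lipschitz functions with $|r(x)-x|\le 4(1+|x|)^{-a}$. For $0<a<1$ this class contains transient chains of the kind studied by Lamperti (1960). Under (G), our estimate satisfies (1.1) if $a>1/3$. If $a<1/3$, Theorem 5.2 shows that no estimate is uniformly $\sqrt n$-consistent over the class.

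The closest earlier results concern regression with independent observations. Müller *et al.* (2003) estimate the error variance at the parametric rate for $\beta>1/4$, and Shen *et al.* (2020) show that this rate is unattainable for $\beta<1/4$. This corresponds to $\gamma=0$ in (1.2). See Aronow and Lopatto (2026) for lower bounds in higher dimensions. For null recurrent chains, Karlsen and Tjøstheim (2001) and Guerre (2004) estimate $r$ at a point, and Chen *et al.* (2012) treat semi-parametric regression. These works rely on recurrence. I know of no earlier result giving (1.1) for a nonparametric class of transient chains, or a limit on the range compatible with it.

The regression arguments do not transfer, because the design is generated by the innovations. Whether the chain returns to a small cell depends on the innovation with which it left. Innovations that can be matched with later ones are therefore a selected sample, and the resulting bias resembles that found by Nickell (1981) in dynamic panels. We multiply two residuals whose fits use disjoint sets of earlier visits to the same cell. Such products were used for independent data by Devroye *et al.* (2003) and Newey and Robins (2018). The new step is to prove that, in any of our chains, the selection effect of each fit is essentially at most the width of the cell, and that these effects multiply.

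Section 2 proves the basic inequality by a discrete version of Tanaka's formula. Section 3 turns it into a second moment bound, and Section 4 constructs the estimate. Section 5 contains the minimax bounds. As in Shen *et al.* (2020), a rapidly oscillating random function is made to imitate extra noise. Section 6 passes to a fixed function by a construction in stages, in the spirit of Ritov and Bickel (1990).

## 2. An inequality for returns to a cell

Throughout Sections 2–4 we assume that $r\in\mathcal H(\beta,L)$ and impose the following condition.

(G) The density $g$ is positive and continuous, and $\Lambda(y)=\sup_{|s|,|t|\le1}g(y+s)/g(y+t)$ satisfies $\int\Lambda^pg<\infty$ for every $p$.

This holds for the normal, logistic, Laplace and Student densities.

Write $M(x,dy)=g(y-r(x))\,dy$ and $\theta=1-1/n$. For a Borel set $A$ and a bounded measurable function $F$, put $T=\inf\{t\ge0:X_t\in A\}$ and
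$$K_AF(y)=E_y\sum_{t\ge0}\theta^t1\{t\le T\}F(X_t),\qquad \|F\|_A=\sup_xMK_A|F|(x).$$
We have $\|1_D\|_A\le n$ for all $D$, and $\|1_D\|_A\le1$ for $D\subset A$.

The next lemma says that if the chain is likely to enter $A$ through a short interval $C$, then the step taken from $C$ has little influence on what happens up to the next visit to $A$.

**Lemma 2.1.** *Let $\kappa>0$. There is an $n_0$, depending only on $\kappa,\beta,L$ and $g$, with the following property. Let $n\ge n_0$, let $C\subset A$ be an interval of length $h\le n^{-1/4}$, and let $|F|\le n$. Then there is a constant $a$ such that*
$$\|1_C\|_A\,\sup_{z\in C}\int M(z,dy)\,|K_AF(y)-a|\le n^\kappa h\|F\|_A+n^{-4}.$$

**Proof.** Fix $\ell\in(0,1]$ with $L\ell^\beta\le1$, an interval $I\supset C$ of length $\ell$, and $z_0\in C$. Set
$$\nu(dy)=\inf_{|s|\le1}g(y-r(z_0)+s)\,dy.$$
The total mass $\nu_0\in(0,1]$ of $\nu$ depends only on $g$, and
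$$\nu(dy)\le M(z,dy)\le\Lambda(y-r(z_0))\,\nu(dy),\qquad z\in I.\tag{2.1}$$
Put $u=K_AF$, $f=\|F\|_A$, $a=\int u\,d\nu/\nu_0$, $v=|u-a|$ and $D=\int v\,d\nu$. Then
$$M|u|\le f,\qquad |a|\le f/\nu_0,\qquad Mv\le2f/\nu_0,\qquad D\le2f/\nu_0,\qquad v\le2n^2.$$
Since $\int(u-a)\,d\nu=0$, we have for $z\in I$
$$Mv(z)\ge D+\Big|\int(u-a)\,d(M(z,\cdot)-\nu)\Big|=D+|Mu(z)-a|.$$
For all other $z$ we have $Mv(z)\ge|Mu(z)-a|$. On $A^c$, the identity $u=F+\theta Mu$ gives $v\le|Mu-a|+|F|+f/n$. Hence
$$D1_I\le\theta Mv-v+|F|+\frac{3f}{n\nu_0}\qquad\text{on }A^c.$$

Start the chain with law $M(x,\cdot)$. Evaluate the last inequality at $X_t$, multiply by $\theta^t1\{t<T\}$, take expectations and sum over $t$. The terms involving $v$ telescope to at most $E(\theta^Tv(X_T);T<\infty)$, and $v\le|F|+|a|$ on $A$. With $G(x)=E\sum_{t<T}\theta^t1_I(X_t)$, we obtain
$$DG(x)\le f+|a|+3f/\nu_0\le5f/\nu_0.\tag{2.2}$$

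Now let $c_n=n^{\kappa/3}$ and $\rho_n=\int\Lambda1\{\Lambda>c_n\}g$. By (G), $\rho_n$ tends to zero faster than any power of $1/n$. For $y\in C$ and any $x$ we have $g(y-r(x))\le\Lambda(y-r(x))M(x,I)/\ell$. Therefore
$$M(x,C)\le c_nhM(x,I)/\ell+\rho_n.$$
Applying this to the step that enters $C$, we find that
$$\|1_C\|_A\le\frac{c_nh}{\ell}\Big(1+\sup_xG(x)\Big)+(n+1)\rho_n.\tag{2.3}$$
On the other hand, (2.1) gives $Mv\le c_nD+2n^2\rho_n$ on $C$. Combining this with (2.2), (2.3), $\|1_C\|_A\le1$ and $D\le 2n^2$ yields
$$\|1_C\|_A\sup_CMv\le\frac{7c_n^2hf}{\ell\nu_0}+2n^2\{(n+1)c_n+1\}\rho_n.$$
This proves the lemma. $\square$

## 3. Splitting the visits to a cell

Partition the line into cells $[ih,(i+1)h)$ and fix an integer $q\ge2$. For $t\ge0$, let $t=\tau_0(t)<\tau_1(t)<\dots<\tau_q(t)$ be the successive visits to the cell containing $X_t$, with the value $\infty$ for visits that do not occur. We call these times the *window* of $t$. If $\tau_q(t)<\infty$, put
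$$x_i=X_{\tau_i(t)},\qquad e_i=\varepsilon_{\tau_i(t)+1},\qquad i=0,\dots,q,$$
and call $(x_0,e_0,\dots,x_{q-1},e_{q-1},x_q)$ the *record* of $t$. For a function $\Phi$ of these variables, let $\Phi_t$ be its value for the window of $t$, with $\Phi_t=0$ if $\tau_q(t)=\infty$. The $\tau_i(t)$ are stopping times, so successive conditioning gives
$$E\big(f(e_1,\dots,e_{q-1});\tau_q(t)<\infty\big)\le Ef(\varepsilon_1,\dots,\varepsilon_{q-1}),\qquad f\ge0.\tag{3.1}$$

We say that a function of the record has *order $d$* if it is of the form $\chi\prod_{i\in J}\psi_i$, where:

- $J\subset\{1,\dots,q-1\}$ has $d$ elements, and all factors are bounded by 1 in absolute value;
- $\psi_i$ is a function of $e_1,\dots,e_i$ with $\int\psi_i\,g(e_i)\,de_i=0$;
- for $i\in J$, no factor other than $\psi_i$ depends on $e_i$.

For an integer $1\le l\le n$, define
$$S(\Phi)=\sum_{t\ge0}w_{\tau_q(t)}\Phi_t,\qquad w_j=\min\{1,(n-j)^+/l\}.$$

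**Lemma 3.1.** *Let $0<\kappa<1/4$, $n\ge n_0$, $1/n\le h\le n^{-1/4}$ and $d\in\{1,2\}$. Let $\Phi$ be a linear combination of functions of order $d$ whose coefficients have absolute sum at most $\Gamma$. Then*
$$ES(\Phi)^2\le\frac{3n}{l}\Big\{(2q+1)\,n\sup_tE\Phi_t^2+4^{q+3}\,\Gamma^2n^2(n^\kappa h)^{2d}\Big\}.$$

**Proof.** The sum $S(\Phi)$ is the average of $S_j=\sum_t1\{\tau_q(t)\le j\}\Phi_t$ over $j=n-l,\dots,n-1$. Since $\theta^j\ge1/3$ for $j<n$,
$$ES(\Phi)^2\le\frac{3n}l\sum_{j\ge0}(1-\theta)\theta^jES_j^2=\frac{3n}l\sum_{s,t}E\big(\theta^{\tau_q(s)\vee\tau_q(t)}\Phi_s\Phi_t\big).$$
A window shares a time with at most $2q+1$ windows. As $2|\Phi_s\Phi_t|\le\Phi_s^2+\Phi_t^2$, such pairs contribute at most $(2q+1)n\sup_tE\Phi_t^2$ to the double sum.

Two disjoint windows have $2q+2$ times in all. Their *pattern* specifies which of these times, taken in increasing order, belong to the window that starts first. There are at most $2^{2q+1}$ patterns. Put $\delta=n^\kappa h\in[1/n,1]$. By the Markov property and $\sum_t\theta^t=n$, it suffices to prove the following for each starting point $x_0$, each pattern, and all $\varphi,\varphi'$ of order $d$:
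$$\Big|\sum_{s>0}E_{x_0}\big(\theta^{\tau_q(0)\vee\tau_q(s)}\varphi_0\varphi'_s;\ \text{the windows of $0$ and $s$ are disjoint with this pattern}\big)\Big|\le5n\delta^{2d}.\tag{3.2}$$

List the times as $0=t_0<\dots<t_p$, where $p=2q+1$, and relabel so that $x_i=X_{t_i}$ and $e_i=\varepsilon_{t_i+1}$. Let $o$ be the index with $t_o=s$. For $1\le i\le p$, let $A_i$ be the union of the cells of those windows that have a time among $t_0,\dots,t_{i-1}$ and a time among $t_i,\dots,t_p$. Let $D_o=A_o^c$. For $i\ne o$, let $D_i\subset A_i$ be the cell of the window to which $t_i$ belongs. These sets depend only on $x_0$ and, when $i>o$, on $x_o$. An increasing sequence of times arises from a pair of disjoint windows with the given pattern if and only if
$$X_{t_i}\in D_i\quad\text{and}\quad X_j\notin A_i\ \text{ for } t_{i-1}<j<t_i,\qquad i=1,\dots,p.$$

Write the product $\varphi_0\varphi_s'$ as $\chi\prod_{i<p}\psi_i$. Here $\psi_i$ is a centred factor at $2d$ *distinguished* indices and equals 1 at the others. By the Markov property, the sum in (3.2) equals $V_0(x_0)$, where $V_p=\chi$ and, recursively,
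$$V_i(x_0,e_0,\dots,x_i)=\theta\int\psi_i\cdot(K_{A_{i+1}}F_{i+1})(r(x_i)+e_i)\,g(e_i)\,de_i,$$
$$F_{i+1}(y)=1_{D_{i+1}}(y)\,V_{i+1}(x_0,e_0,\dots,x_i,e_i,y).$$
For $i\geq1$, let $v_i$ be the supremum of $|V_i|\,\|1_{D_i}\|_{A_i}$ over all arguments with $x_j\in D_j$ for $1\le j\le i$. Then
$$|F_{i+1}|\le v_{i+1}1_{D_{i+1}}/\|1_{D_{i+1}}\|_{A_{i+1}},$$
where the denominator is positive because $g$ is. The right-hand side does not depend on $e_i$. Thus $|V_i|\le v_{i+1}$ and $\|F_{i+1}\|_{A_{i+1}}\le v_{i+1}$. It follows that
$$v_p\le1,\qquad v_o\le nv_{o+1},\qquad v_i\le v_{i+1}\quad(i\ne o).\tag{3.3}$$
In particular, every $F_i$ is bounded by $n$.

Let $i$ be distinguished. Then $t_i$ is neither first nor last in its window, so $A_i=A_{i+1}$, and $D_i$ is a cell contained in this set. Moreover, $F_{i+1}$ does not depend on $e_i$. Since $\psi_i$ is centred, we may subtract any constant from $K_{A_{i+1}}F_{i+1}$ in the definition of $V_i$. Lemma 2.1, applied for each fixed value of the arguments, now gives
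$$v_i\le\delta v_{i+1}+n^{-4}.\tag{3.4}$$
Use (3.4) at the distinguished indices and (3.3) at the others. This gives $|V_0|\le v_1\le n(\delta^{2d}+4n^{-4})\le5n\delta^{2d}$, which is (3.2). $\square$

## 4. Estimating the innovation variance

Let $k$ be the smallest odd integer with $k\ge\max(3,\log\log n)$, and put
$$b=k^5,\qquad m=kb,\qquad q=2m+1,\qquad l=\lceil n/k^2\rceil.$$
Let $\mu(y_1,\dots,y_m)$ be the median of the $k$ averages of consecutive blocks of length $b$. This is the median-of-means statistic; see Lugosi and Mendelson (2019). For a window, set $Y_i=X_{\tau_i+1}=r(x_i)+e_i$ and form the two residuals
$$\hat e=Y_q-\mu(Y_1,\dots,Y_m),\qquad \hat e'=Y_q-\mu(Y_{m+1},\dots,Y_{2m}).$$
Their weighted empirical covariance is
$$Z_n(h)=\frac{S(\hat e\hat e')}{S(1)}-\frac{S(\hat e)}{S(1)}\,\frac{S(\hat e')}{S(1)},$$
taken to be zero if $S(1)=0$. It depends only on $X_0,\dots,X_n$.

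To choose the width, let $h_i=1/\lceil n^{i/k}\rceil$ and $\mathcal E_i=\{N_n\le n^{1-(i+1)/k}\}$ for $i=1,\dots,k$. Let $\hat\imath$ be the largest $i$ for which $\mathcal E_i$ occurs, or 1 if there is none. Our estimate is $Z_n=Z_n(h_{\hat\imath})$.

**Theorem 4.1.** *Suppose that (G) holds, $r\in\mathcal H(\beta,L)$, and $N_n=O_p(n^\gamma)$ for some $0\le\gamma<1-1/(4\beta)$. Then $\langle Z_n\rangle$ satisfies (1.1).*

**Proof.** Choose $\alpha$ with $1/(4\beta)<\alpha<1-\gamma$, and then $\kappa\in(0,1/4)$ with $4\kappa<4\alpha\beta-1$. With probability tending to 1, the event $\mathcal E_{\hat\imath}$ occurs and $\hat\imath\ge\alpha k$. We therefore consider only $h=h_i$ with $\alpha k\le i\le k$, so that $1/n\le h\le n^{-\alpha}$. All bounds below are uniform in these $i$. As there are at most $k$ of them, variables with second moments $o(a_n^2/k)$ are $o_p(a_n)$ simultaneously.

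*The fits.* Chebyshev's inequality and a union bound over sets of blocks give
$$P(|\mu(\varepsilon_1,\dots,\varepsilon_m)|>x)\le\Big(\frac{2\sigma}{x\sqrt b}\Big)^k,\qquad x>0.\tag{4.1}$$
Let $\bar\mu$ be $\mu$ clipped to $[-B,B]$, where $B=n^{2/k}$, and let $\mu_0=E\bar\mu(\varepsilon_1,\dots,\varepsilon_m)$. By (3.1) and (4.1), the probability that clipping affects any window in use, for any of the widths, is $O(k/n)$. Define
$$U=\bar\mu(e_1,\dots,e_m)-\mu_0,\qquad \Delta=\mu(Y_1,\dots,Y_m)-r(x_q)-\mu(e_1,\dots,e_m),\qquad H=U+\Delta,$$
and define $U',\Delta',H'$ in the same way from visits $m+1,\dots,2m$. The map $\mu$ commutes with translations and is 1-Lipschitz for the maximum norm, so $|\Delta|,|\Delta'|\le Lh^\beta$. By (3.1) and (4.1), $EU_t^2$ and $EU_t'^2$ are $O(1/b)$, and $E(U_tU_t')^2=O(1/b^2)$.

In the absence of clipping, $\hat e+\mu_0=e_q-H$ and $\hat e'+\mu_0=e_q-H'$. A covariance is unaffected by these shifts, and so
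$$Z_n(h)=\frac{S(e_q^2)-S(e_q(H+H'))+S(HH')}{S(1)}-\frac{S(e_q-H)\,S(e_q-H')}{S(1)^2}.\tag{4.2}$$

*The leading term.* Put $a_j=w_j$ if the cell of $X_j$ was visited at least $q$ times before $j$, and $a_j=0$ otherwise. Then $S(e_q^2-\sigma^2)=\sum_{j<n}a_j(\varepsilon_{j+1}^2-\sigma^2)$. On $\mathcal E_i$, for large $n$,
$$n-S(1)=\sum_{j<n}(1-a_j)\le l+qN_n/h_i\le l+2qn^{1-1/k}\le2l.$$
Stop the martingale $\sum_j(1-a_j)(\varepsilon_{j+1}^2-\sigma^2)$ before the sum of its predictable coefficients exceeds $2l$. This does not change it on $\mathcal E_i$, and its second moment becomes $O(l)=o(n/k)$. At $i=\hat\imath$ we therefore have $S(1)/n\to1$ in probability and
$$\frac{S(e_q^2)}{S(1)}=\frac1n\sum_{j=1}^n\varepsilon_j^2+o_p(n^{-1/2}).\tag{4.3}$$

*The other martingale terms.* The variables $H_t$ and $H'_t$ are determined at time $\tau_q(t)$. Hence
$$ES(e_q(H+H'))^2=O(n/b+nh^{2\beta})=o(n/k),\qquad ES(e_q)^2=O(n).\tag{4.4}$$

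*The terms affected by selection.* Conditioning successively on independent arguments with density $g$ writes $U$ as a sum of $m$ functions. The $j$th depends on $e_1,\dots,e_j$, is centred in $e_j$, and is bounded by $4B$. The same holds for $U'$ and the second group of innovations. As functions of the record, $\Delta'$ does not depend on $e_1,\dots,e_m$, and $\Delta$ does not depend on $e_{m+1},\dots,e_{2m}$. Lemma 3.1 thus applies:

- to $UU'$, with $d=2$ and $\Gamma=(4mB)^2$;
- to $U\Delta'$ and $\Delta U'$, with $d=1$ and $\Gamma=4mBLh^\beta$;
- to $U$ and $U'$, with $d=1$ and $\Gamma=4mB$.

The quantities $k,m,B$ and $4^q$ are all $n^{o(1)}$, and $k^2m/b^2=k^{-2}$. By the choice of $\kappa$,
$$\begin{aligned}
ES(UU')^2&\le O(n/k^2)+n^{2+4\kappa+o(1)}h^4=o(n/k),\\
ES(U\Delta')^2+ES(\Delta U')^2&\le n^{o(1)}\big(nh^{2\beta}+n^{2+2\kappa}h^{2+2\beta}\big)=o(n/k),\\
ES(U)^2+ES(U')^2&\le n^{o(1)}\big(n+n^{2+2\kappa}h^2\big)=o(n^{3/2}/k).
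\end{aligned}$$
Finally, $|S(\Delta\Delta')|\le nL^2h^{2\beta}=o(n^{1/2})$ and $|S(\Delta)|+|S(\Delta')|\le2nLh^\beta=o(n^{3/4})$. Thus $S(HH')=o_p(n^{1/2})$, while $S(H)$ and $S(H')$ are $o_p(n^{3/4})$. Together with (4.2)–(4.4), this proves (1.1). $\square$

**Remark.** A stationary chain with finite mean has $N_n=O_p(n^{1/2})$, as one sees by counting the observations outside $[-n^{1/2},n^{1/2}]$. Under (G), the theorem therefore covers the model of Schick (2001, Section 4).

Suppose instead that $|r(x)-x|\le c(1+|x|)^{-a}$ with $0\le a\le1$. By considering the last visit to $[-R,R]$ before time $j$, we find that
$$\max_{j\le n}|X_j|\le|X_0|+R+c+cnR^{-a}+2\max_{j\le n}|\varepsilon_1+\dots+\varepsilon_j|.$$
Taking $R=n^{1/(1+a)}$ shows that $\gamma=1/(1+a)$ is allowed. For Lipschitz $r$, condition (1.2) becomes $a>1/3$.

**Remark.** The proof uses $r$ only through $\beta$, $L$ and the bound on $N_n$. Its constants are uniform over normal densities with $1\le\sigma^2\le2$. For these densities, (1.1) thus holds uniformly over subsets of $\mathcal H(\beta,L)$, possibly depending on $n$, on which $N_n/n^\gamma$ is uniformly tight for a $\gamma$ satisfying (1.2). The choices of $k$, $b$ and $l$ serve the proof and are not meant as practical advice.

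## 5. A minimax lower bound

From now on $X_0=0$ and the innovations are normal. The letter $C$ denotes absolute constants.

Let $0<h\le1$ and $0<\eta\le1/3$. Let $\mathcal J$ be a set of consecutive integers, and let $\zeta_i$, $i\in\mathcal J$, be independent symmetric signs. Put
$$\xi(x)=\eta\sum_{i\in\mathcal J}\zeta_i\,\omega(x/h-i),\qquad\omega(u)=\cos(\pi u/2)1\{|u|\le1\}.$$
The variance $v(x)=E\xi^2(x)$ is at most $\eta^2$, with equality on the convex hull of $h\mathcal J$. Also $|\xi|\le\sqrt2\eta$ and $|\xi(x)-\xi(y)|\le3\eta\min(1,|x-y|/h)$. Hence $\xi\in\mathcal H(\beta,1)$ if $\eta\le h^\beta/3$.

Let $P_0$ be the law of $(X_0,\dots,X_n)$ for an autoregression function $r_0$ and a variance $s^2\in[1,1+\eta^2]$, and let $M_0$ be the corresponding kernel. Let $P_\zeta$ be the law for $r_0+\xi$ and variance 1, and let $Q$ be the average of $P_\zeta$ over the signs.

**Lemma 5.1.** *Suppose that $\lambda\ge h$ and that*
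$$\sum_{j=1}^nM_0^j(y,J)\le\lambda\tag{5.1}$$
*for all $y$ and all intervals $J$ of length $8h$ that meet $\{v>0\}$. Then*
$$\int\log\frac{dP_0}{dQ}\,dP_0\le Cn\Big\{\sup_x(1+v(x)-s^2)^2+\eta^8+\eta^4(\lambda+\lambda^2)\Big\}.$$

**Proof.** Let $\phi$ be the standard normal density and $p$ the $\mathcal N(0,s^2)$ density. Put $W_j=X_{j+1}-r_0(X_j)$ and
$$G_j=1\{v(X_j)>0\}\sum_{t<j}(1+|W_t|)\,1\{|X_t-X_j|\le2h\}.$$
The likelihood of the signs given $X_0,\dots,X_j$ is $\prod_{t<j}\phi(W_t-\xi(X_t))$. At most two signs enter $\xi(X_j)$, and reversing either changes the log-likelihood by at most $C\eta G_j$. The posterior mean of either sign, given all the other signs, is therefore at most $C\eta G_j$ in absolute value. The same bound follows for the posterior means of these two signs and of their product. The first three posterior moments $m_1,m_2,m_3$ of $\xi(X_j)$ consequently satisfy
$$|m_1|+|m_2-v(X_j)|+|m_3|\le C\eta^2G_j.$$

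Let $q_j$ be the conditional density of $W_j$ under $Q$. Taylor expansions in the mean and in the variance give, uniformly in $z$,
$$\begin{aligned}q_j(z)&=\big(\phi-m_1\phi'+\tfrac12m_2\phi''-\tfrac16m_3\phi'''\big)(z)+O(\eta^4e^{-0.4z^2}),\\ p(z)&=\big(\phi+\tfrac12(s^2-1)\phi''\big)(z)+O(\eta^4e^{-0.4z^2}).\end{aligned}$$
Since $q_j(z)\ge e^{-0.6z^2}/C$, we obtain
$$\int p\log\frac p{q_j}\le\int\frac{(p-q_j)^2}{q_j}\le C\big\{(1+v(X_j)-s^2)^2+\eta^8+\eta^4G_j^2\big\}.$$
By the chain rule for relative entropy, it remains to show that $\sum_{j<n}EG_j^2\le Cn(\lambda+\lambda^2)$ under $P_0$.

For an interval $J$ as in (5.1) and any starting point $y$, the chain with kernel $M_0$ satisfies
$$E_y\Big((1+|W_0|)^2\sum_{j=1}^n1_J(X_j)\Big)\le C\lambda.\tag{5.2}$$
For $j=1$ this uses the boundedness of $(1+|z|)^2p(z)$, and for $j\ge2$ it uses (5.1) conditionally on $X_1$. Expand $G_j^2$ as a sum over $t\le t'<j$. In a nonzero term, both $X_{t'}$ and $X_j$ lie in $J=[X_t-4h,X_t+4h]$, and this interval meets $\{v>0\}$. Condition on $X_t$ and sum over the later indices. One application of (5.2) bounds the terms with $t'=t$ by $C\lambda$. Two applications bound those with $t'>t$ by $C\lambda^2$. Summing over $t$ completes the proof. $\square$

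We verify (5.1) for two chains. Let $1\le R\le n$.

*The tent map.* Let $d(x)$ be the distance from $x$ to $R\mathbb Z$, and let $r_0=2d$ or $r_0=2R+2d$. Since $2x\equiv\pm2d(x)$ modulo $R$ and the innovations are symmetric, $d(X_j)$ has the law of $d(X_j^*)$, where $X^*_j=2X^*_{j-1}+\varepsilon_j$ has the same starting point. The variable $X^*_j$ is normal with standard deviation at least $2^{j-1}$. By unimodality of its density,
$$M_0^j(y,J)\le P_y(X_j^*\in\pm J+R\mathbb Z)\le C|J|(2^{-j}+1/R).$$

*The walk with drift.* Let $r_0(x)=x+R/n$, and let $f_t$ be the $\mathcal N(tR/n,ts^2)$ density. For $1\le j\le t\le j+1$, the Cauchy–Schwarz inequality gives $(z-tR/n)^2/t\le(z-jR/n)^2/j+1$, so $f_j\le Cf_t$. The Green function of Brownian motion with drift $R/n$ is at most $n/R$. Hence $\sum_jf_j(z)\le C\int_0^\infty f_t(z)\,dt\le Cn/R$.

In both cases (5.1) holds with
$$\lambda=Cnh/R.\tag{5.3}$$

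**Theorem 5.2.** *Let $\mathcal R_n$ be either of the following classes.*

*(a) The functions in $\mathcal H(\beta,5)$ with $|r|\le2n^\gamma$, where $1/4\le\beta\le1$ and $1-1/(4\beta)\le\gamma\le1$.*

*(b) The functions in $\mathcal H(1,5)$ with $|r(x)-x|\le4(1+|x|)^{-a}$, where $0\le a\le1/3$. In this case put $\beta=1$ and $\gamma=1/(1+a)$.*

*Then, for normal innovations, there is a $c_0>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{Z_n}\ \sup_{r\in\mathcal R_n,\ 1\le\sigma^2\le2}P\Big(|Z_n-\sigma^2|\ge c_0\,n^{-2\beta(2-\gamma)/(4\beta+1)}\Big)\ge\frac13.$$

**Proof.** Take $R=n^\gamma$, $\mathcal J=\mathbb Z$, $h=(R/n^2)^{1/(4\beta+1)}$, $\eta=ch^\beta$ with $c\le1/3$, and $s^2=1+\eta^2$. Use $r_0=2d$ in case (a) and the walk with drift in case (b). The restrictions on $\beta$ and $\gamma$ give $h\le R/n$ and $nh^{8\beta}\le1$. By Lemma 5.1 and (5.3), the relative entropy is at most $Cc^4$. For small $c$, Pinsker's inequality shows that $P_0$ and $Q$ are within $1/4$ in total variation. Hence
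$$P_0(|Z_n-s^2|\ge\eta^2/2)+Q(|Z_n-1|\ge\eta^2/2)\ge3/4.\tag{5.4}$$
This proves (a).

In case (b), multiply $r(x)-x$ by $\min\{1,(3-|x|/R)^+\}$, both for $r=r_0$ and for $r=r_0+\xi$. Since $|r(x)-x|\le2R/n=2R^{-a}$, the modified functions belong to $\mathcal R_n$. The laws are unchanged on the event $\{\max_{j\le n}|X_j|\le2R\}$, whose $P_0$-probability tends to 1 because $R\ge n^{3/4}$. Thus (5.4) remains true with $3/4-o(1)$ on the right. $\square$

**Remark.** The exponent $2\beta(2-\gamma)/(4\beta+1)$ equals $1/2$ at $\gamma=1-1/(4\beta)$ and is smaller beyond it. We do not claim that this rate is attained. In particular, we leave open whether $\sqrt n$-consistency is possible exactly at the threshold. The next section shows that (1.1) is not.

## 6. Failure at a fixed autoregression function

The functions in Theorem 5.2 change with $n$, whereas (1.1) concerns a fixed chain. To bridge this gap we place tent maps further and further out. Each lies behind a barrier that keeps the chain from reaching it too early.

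In this section the innovations are standard normal and $\Psi(x)=P(\varepsilon_1>x)$. Write $P_r$ for the law of the chain, and put $O_n(r)=n^{-1}\sum_{j\le n}(X_j-r(X_{j-1}))^2$. Call $f$ *admissible* if $f\in\mathcal H(\beta,5)$, $f\ge0$, and $f$ vanishes outside some interval $[0,a]$.

**Lemma 6.1.** *Let $1/4<\beta\le1$ and $\gamma=1-1/(4\beta)$. There is a $c_1>0$ with the following property. Given estimates $\langle Z_n\rangle$ and an admissible $f$, for every sufficiently large integer $w$ there are an integer $n\ge e^w$ and an admissible $r\le4n^\gamma$, equal to $f$ on $(-\infty,w]$, such that*
$$P_r\big(n^{1/2}|Z_n-O_n(r)|\ge c_1\big)\ge1/4\tag{6.1}$$
*and such that $T=\inf\{j:X_j\ge2w\}$ satisfies*
$$P_r(T\le t)\le202(t+2w)/n,\qquad t=1,2,\dots.\tag{6.2}$$

**Proof.** Limits are taken as $w\to\infty$. We shall have $r(x)=4(x-w)$ on $[w,2w]$, and this already determines the law of $T$.

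*The barrier.* Let $A$ be the union of $[2w,\infty)$ and the zeros of $f$ in $(-\infty,w]$. From any starting point, the chain hits $A$ within $2w$ steps with probability at least $1/2$, provided $w$ is large. Indeed, in $(w,2w)$ it follows a linear recursion with slope 4, so it stays there for $w$ steps with probability at most $w4^{1-w}$. On leaving it is in $A\cup[0,a]$. From $[0,a]$, each step leads to $(-\infty,0]\subset A$ with probability at least $\Psi(\sup f)$, and to $(w,2w)$ with probability at most $\Psi(w-\sup f)$. The probability of failure is thus at most
$$w4^{1-w}+(1-\Psi(\sup f))^w+w\Psi(w-\sup f)\to0.$$

From a zero of $f$ in $(-\infty,w]$, the time $T$ has the same law as from 0. Hence, from any starting point, $T\le t+2w$ has probability at least $P_r(T\le t)/2$. Iteration gives $ET\le2(t+2w)/P_r(T\le t)$. Set $n=\lceil100\,ET\rceil$. Then (6.2) holds, and $P_r(T>n/10)\le1/10$. Since $ET\le1/\Psi(2w)$ and $P_r(T\le t)\le t\Psi(w-\sup f)$, we also have $\log n=O(w^2)$ and, for large $w$, $n\ge e^w$.

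*The hypotheses.* Put $R=n^\gamma$ and
$$r_0(x)=\begin{cases}f(x),&x\le w,\\ \min\{4(x-w),2R\},&w\le x\le R,\\ 2R+2d(x),&R\le x\le4R,\\ 2(5R-x)^+,&x\ge4R.\end{cases}$$
Define $\xi$ with $h=R/n$, $\eta=ch^\beta=cn^{-1/4}$ and $\mathcal J=\{i:5R/4\le ih\le15R/4\}$, where $c\le1/3$. For large $w$, the functions $r_0$ and $r_0+\xi$ are admissible and bounded by $3R+1$.

We apply Lemma 5.1 with $s=1$. After entering $[R,4R]$, the chain for $r_0$ follows the tent map until an innovation exceeds $R$ in absolute value. By (5.3), the left side of (5.1) is at most $1+Cnh/R+2n^2\Psi(R)\le C$. The relative entropy is therefore at most $Cc^4$. Fix $c$ so small that $P_0$ and $Q$ are within $1/10$ in total variation.

*Separation of the targets.* Let $r=r_0+\xi$. For $2w\le x\le R$ we have $r(x)-w\ge\min(3x/2,R)$. With $P_\zeta$-probability at least $9/10-o(1)$, uniformly in $\zeta$, the following all hold:

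- $T\le n/10$;
- the first $n$ innovations are at most $R/2$ in absolute value;
- the $\lceil\log_{3/2}R\rceil=O(w^2)$ innovations following $T$ are at most $w$ in absolute value.

On this event, $X_j\in[R,4R]$ for all $n/4\le j\le n$.

On a cell meeting $[3R/2,7R/2]$ we have
$$\xi^2((i+u)h)=\eta^2(1+\zeta_i\zeta_{i+1}\sin\pi u),\qquad0\le u\le1.$$
The average of $\xi^2$ over the cell is thus at least $(1-2/\pi)\eta^2$, and $1-2/\pi>1/3$. As $h\to0$ and $R\to\infty$, it follows that $E(\xi^2(X_j)\mid X_{j-1})\ge\eta^2/3$ whenever $X_{j-1}\in[R,4R]$ and $w$ is large. Under $P_\zeta$,
$$O_n(r_0)-O_n(r)=\frac1n\sum_{j=1}^n\xi^2(X_{j-1})+\frac2n\sum_{j=1}^n\varepsilon_j\xi(X_{j-1}).$$
The last term is $O_p(\eta n^{-1/2})=o_p(\eta^2)$. Replacing the summands of the first term by their conditional expectations changes it by $O_p(\eta^2n^{-1/2})$. Both bounds are uniform in $\zeta$. For large $w$ and all $\zeta$ we conclude that
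$$P_\zeta\big(O_n(r_0)-O_n(r_0+\xi)\ge\eta^2/5\big)\ge4/5.\tag{6.3}$$

Put $c_1=c^2/10$ and $\mathcal A=\{|Z_n-O_n(r_0)|<\eta^2/10\}$. If $P_0(\mathcal A)\le3/4$, then (6.1) holds with $r=r_0$. Otherwise $Q(\mathcal A)>0.65$, so $P_\zeta(\mathcal A)>0.65$ for some $\zeta$. In view of (6.3), the function $r=r_0+\xi$ then satisfies (6.1). $\square$

**Theorem 6.2.** *Let $0<\beta\le1$, $\gamma>0$ and $\gamma\ge1-1/(4\beta)$. Let $X_0=0$ and let the innovations be standard normal. For every sequence $\langle Z_n\rangle$ of estimates there is an $r\in\mathcal H(\beta,5)$ such that $\max_{j\le n}|X_j|=O_p(n^\gamma)$, and hence $N_n=O_p(n^\gamma)$, while (1.1) fails.*

**Proof.** Decreasing $\gamma$ and increasing $\beta$ only strengthen the assertion. We may therefore assume that $\gamma=1-1/(4\beta)\in(0,3/4]$.

Start with $r^{(0)}=0$ and $n_0=1$. Given $r^{(i-1)}$ and $n_{i-1}$, apply Lemma 6.1 with $f=r^{(i-1)}$ and $w=w_i$ to obtain $r^{(i)}$ and $n_i$. Choose $w_i>2w_{i-1}$, with $w_0=1$, so large that
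$$e^{w_i}>n_{i-1}\qquad\text{and}\qquad e^{w_i}\,\Psi(w_i-\sup r^{(i-1)})\le1/i.$$
The limit $r=\lim r^{(i)}$ belongs to $\mathcal H(\beta,5)$ and agrees with $r^{(i-1)}$ on $(-\infty,w_i]$. Drive all chains by the same innovations. With probability at least $1-1/i$, the chains for $r$ and $r^{(i-1)}$ coincide up to time $e^{w_i}$. By (6.1),
$$\liminf_{i\to\infty}P_r\big(n_i^{1/2}|Z_{n_i}-O_{n_i}(r)|\ge c_1\big)\ge1/4.$$
Thus (1.1) fails.

It remains to bound the chain. Put $m_t=\max_{j\le t}|\varepsilon_j|=o_p(t^\gamma)$. Since $r\ge0$, we have $\min_{j\le t}X_j\ge-m_t$. Fix $\rho\in(0,1)$ and let $n_{i-1}\le t<n_i$. There are three cases.

If $t\le e^{w_i}$, comparison with the chain for $r^{(i-1)}$ gives $\max_{j\le t}X_j\le4t^\gamma+m_t$ with probability at least $1-1/i$.

If $e^{w_i}<t\le\rho n_i$, we use (6.2), which remains valid for $r$ because $r=r^{(i)}$ on $(-\infty,2w_i]$. It gives $\max_{j\le t}X_j<2w_i\le2\log t$ with probability at least $1-202\rho-o(1)$.

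If $t>\rho n_i$, comparison with the chain for $r^{(i)}$ gives $\max_{j\le t}X_j\le4\rho^{-\gamma}t^\gamma+m_t$ with probability at least $1-1/i$.

As $\rho$ is arbitrary, $\max_{j\le t}|X_j|=O_p(t^\gamma)$. $\square$
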